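# Optimal learning rates for classification from non-identical sampling

Claude

*Autonomous unpublished manuscript*

**Abstract** We study kernel classification from independent samples whose marginal distributions converge polynomially in the dual of a Hölder space. For every classifying loss we improve the learning rate of Xiao and Pan, and we determine how much the drift of the marginals must cost. For smooth strictly positive definite kernels on $[0,1]^n$ we find the minimax exponent of the excess misclassification error in their two examples: the hinge loss, with any noise exponent, and the least-square loss. The exponents depend on the dimension through $n-1$. They are attained by modified schemes, and we show that Tikhonov regularization itself can be polynomially slower.

**Keywords** Binary classification · Reproducing kernel Hilbert space · Non-identical sampling · Drift error · Minimax rate

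**Mathematics Subject Classifications** 68T05 · 62H30 · 62C20

## 1 Introduction

Let $X$ be a compact metric space with distance $|x-x'|$, and let $\rho$ be a probability measure on $X\times\{1,-1\}$ with marginal $\rho_X$ and conditional distributions $\rho_x$. Write $\eta(x)=\int y\,d\rho_x$. The misclassification error $\mathcal R(\mathcal C)=\rho\{y\ne\mathcal C(x)\}$ is smallest for the Bayes rule $f_c=\operatorname{sgn}\eta$, and

$$\mathcal R(\mathcal C)-\mathcal R(f_c)=\int_{\{\mathcal C\ne f_c\}}|\eta|\,d\rho_X. \tag{1.1}$$

**Definition 1** A *classifying loss* is a convex function $\phi:\mathbb R\to\mathbb R_+$ with $\phi'(0)<0$ whose smallest zero is $1$.

Examples are the hinge loss $\phi_h(t)=(1-t)_+$ and the least-square loss $\phi_{ls}(t)=(1-t)^2$. Let $\mathcal H_K$ be the reproducing kernel Hilbert space of a Mercer kernel $K$. Given a sample $\mathbf z=\{(x_i,y_i)\}_{i=1}^m$, Tikhonov regularization returns

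$$f_{\mathbf z,\lambda}=\arg\min_{f\in\mathcal H_K}\Big\{\frac1m\sum_{i=1}^m\phi(y_if(x_i))+\lambda\|f\|_K^2\Big\}. \tag{1.2}$$

The points $z_i=(x_i,y_i)$ are independent. The law $\rho^{(i)}$ of $z_i$ has conditional distributions $\rho_x$ and its own marginal $\rho_X^{(i)}$. Let $|\cdot|_{C^s}$ be the Hölder seminorm of order $0<s\le1$, and let $\|\cdot\|_{C^s}=\|\cdot\|_\infty+|\cdot|_{C^s}$. We assume that for some $b>0$ and $L\ge1$,

$$\|\rho_X^{(i)}-\rho_X\|_{(C^s)^*}\le C_b\,i^{-b}\quad(i\in\mathbb N),\qquad |\eta|_{C^s}\le L. \tag{1.3}$$

Let $\mathcal E(f)=\int\phi(yf(x))\,d\rho$, and let $f_\rho^\phi$ minimize $\mathcal E$. We also assume that for some $0<\beta<1$,

$$\mathcal D(\lambda):=\min_{f\in\mathcal H_K}\big\{\mathcal E(f)-\mathcal E(f_\rho^\phi)+\lambda\|f\|_K^2\big\}\le C_\beta\lambda^\beta\quad(0<\lambda\le1). \tag{1.4}$$

The minimizer in (1.4) is denoted by $f_\lambda$. A *model* is a triple $(\eta,\rho_X,\{\rho_X^{(i)}\})$.

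This kind of sampling was introduced for online algorithms by Smale and Zhou [14] and Hu and Zhou [5]. Xiao and Pan [18] derived rates for (1.2) under (1.3) and (1.4), and Guo and Shi [4] later treated that scheme for non-i.i.d. processes with empirical covering numbers. Sharper results on distribution shift rest on density ratios [10], comparisons of local masses [7], labelled data from $\rho$ [2], or equivalent $L^2$ norms [1]. Condition (1.3) supplies none of these, since it allows disjoint supports. We know of no published lower bound under (1.3) and (1.4).

Our aim is to find the best possible rates.

**Definition 2** A number $\Theta$ is the *optimal exponent* of a class of models if both of the following hold.

- For all $\varepsilon>0$ and $0<\delta<1$, some algorithm has excess misclassification error at most $C_\varepsilon\log(4/\delta)\,m^{-\Theta+\varepsilon}$ with confidence $1-\delta$, for every model in the class.
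- If the constants defining the class are large enough, there is $c>0$ such that, for all large $m$, every algorithm has expected excess misclassification error at least $cm^{-\Theta}$ for some model in the class.

We begin with two examples. In both, $X=[0,1]^n$, the kernel is $C^\infty$ and strictly positive definite (a Gaussian, for instance), and

$$\nu=\frac{n-1}{s},\qquad G=1+\frac{s(1-\beta)}{2\beta}.$$

**Theorem 1** *Let $\phi=\phi_h$ and $\chi\ge0$. The class of models satisfying (1.3), (1.4) and*

$$\rho_X^{(i)}\{|\eta|\le t\}\le C_\chi t^\chi\qquad(t>0,\ i\in\mathbb N) \tag{1.5}$$

*has optimal exponent*

$$\Theta_h=\min\Big\{\frac{1+\chi}{2+\chi},\ b,\ \max\Big\{\frac{1+\chi}{2+\chi+\nu},\ \frac{b(1+\nu)+1}{G(1+\nu)+1}\Big\}\Big\}.$$

**Theorem 2** *Let $\phi=\phi_{ls}$ and $k=2-s-G$. The class of models satisfying (1.3) and (1.4) has optimal exponent*

$$\Theta_{ls}=\min\Big\{\frac12,\ b,\ \max\Big\{\frac1{2+\nu},\ \min\Big\{\frac{b\beta}{s},\ \frac{b(1+\nu)+k}{G(1+\nu)+k}\Big\}\Big\}\Big\}.$$

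*Remark 1* Put $b_1=\min\{b,1\}$. Under approximation conditions that imply (1.4), Theorems 1 and 2 of [18] give the exponents

$$\min\Big\{\frac12,\frac{2b_1\beta}{1+2\beta}\Big\}\qquad\text{and}\qquad\min\Big\{\frac12,\frac{b_1\beta}{\max\{2,1+2\beta\}}\Big\}.$$

For $n=2$, $s=1$, $b=\beta=\frac12$ and $\chi=0$ these equal $\frac14$ and $\frac18$, while $\Theta_h=\frac12$ and $\Theta_{ls}=\frac13$.

*Remark 2* Theorem 2 does not follow from a least-square bound through the usual square root comparison. For the parameters in Remark 1, Theorem 4 below shows that this route stops at $\frac14$.

*Remark 3* The optimal algorithms are not convex programs, and they use the parameters of the class and $\delta$. We make no claim about their computational cost.

Section 2 states the results for a general loss. Section 3 contains the error analysis, and Section 4 proves the theorems.

## 2 Rates for a general loss

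Constants $C,c>0$ may change from line to line. They do not depend on $m$ or $\delta$, and they depend on the model only through the constants in our assumptions. We take $m\ge12$ and write $B_R=\{f:\|f\|_K\le R\}$.

We assume that the covering numbers of $B_1$ in the uniform norm and the kernel satisfy

$$\log\mathcal N(B_1,u)\le Cu^{-r},\qquad \|K_x-K_{x'}\|_K\le C|x-x'|^\alpha \tag{2.1}$$

for some $r>0$ and $s\le\alpha\le1$. The assumption in [18] is the case $\alpha=s$. By (2.1), $|f(x)-f(x')|\le C\|f\|_K|x-x'|^\alpha$.

We call $K$ *smooth* if $X\subset[0,1]^n$ and $K$ is the restriction of a $C^\infty$ Mercer kernel on the cube. Then (2.1) holds with $\alpha=1$ and every $r>0$ [20]. Moreover each $f\in\mathcal H_K$ extends to the cube with $\|f\|_{C^l}\le C_l\|f\|_K$ for every $l$ [21].

As in [18], we assume a *variance power* $\tau\in[0,1]$: for all $i$ and all measurable $f$ with $|f|\le1$, the function $g=\phi(yf(x))-\phi(yf_\rho^\phi(x))$ satisfies

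$$\int g^2\,d\rho^{(i)}\le C\Big(\int g\,d\rho^{(i)}\Big)^\tau. \tag{2.2}$$

**Definition 3** For $|u|\le1$ let $Q(u,t)=\frac{1+u}2\phi(t)+\frac{1-u}2\phi(-t)$. The *link* $T(u)\in[-1,1]$ is a minimizer of $Q(u,\cdot)$, chosen to be odd in $u$. We have $T(\pm1)=\pm1$, and we set $T(u)=\pm1$ for $\pm u>1$.

We take $f_\rho^\phi=T\circ\eta$. Put $\Omega(u,a)=T(u+a)-T(u-a)$, and let $0\le\sigma\le1$ and $\chi\ge\sigma$ satisfy

$$\Omega(u,a)\le Ca^\sigma,\qquad \int\Omega(\eta(x),a)\,d\rho_X^{(i)}\le Ca^\chi\qquad(u\in\mathbb R,\ a>0,\ i\in\mathbb N). \tag{2.3}$$

This is no restriction, since $\sigma=\chi=0$ is always allowed. For $\phi_{ls}$ we may take $\sigma=\chi=1$. For $\phi_h$ we may take $\sigma=0$ and the $\chi$ of (1.5).

Let $\pi f=\operatorname{med}(-1,f,1)$ be the projection operator of [3], where med denotes the median. Let $I_1$ and $I_2$ be the sets of integers in $(m/3,2m/3]$ and $(2m/3,m]$. For a projection $P$, define

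$$f^P_{\mathbf z,\lambda}\in\arg\min_{f\in\mathcal H_K}\Big\{\frac1{|I_2|}\sum_{i\in I_2}\phi\big(y_iPf(x_i)\big)+\lambda\|f\|_K^2\Big\}. \tag{2.4}$$

A minimizer exists, because the representer theorem reduces (2.4) to a continuous coercive problem in finite dimension. For $P=\pi$, (2.4) uses a truncated loss, as in $\psi$-learning [13].

When $X\subset[0,1]^n$ we also use a projection built from $I_1$. For $0\le j\le\lceil\log_2((L+1)m)\rceil$, partition the cube into $\lceil\sqrt n\,2^{j/s}\rceil^n$ congruent *cells of level $j$*. Let $N_0$ be the total number of cells, and put $\Lambda=\log(6N_0/\delta)$. If a cell $A$ of level $j$ contains $N_A\ge1$ inputs indexed by $I_1$, let $\bar y_A$ be the mean of their labels and put

$$r_A(x)=\sqrt{2\Lambda/N_A}+L2^{-j}+L\operatorname{dist}(x,A)^s.$$

With $A$ running over these cells, define

$$\eta_+=\min\{1,\min_A(\bar y_A+r_A)\},\qquad \eta_-=\max\{-1,\max_A(\bar y_A-r_A)\}.$$

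The functions $\hat\eta=(\eta_++\eta_-)/2$ and $w=|\eta_+-\eta_-|/2$ have Hölder seminorm at most $L$. Set

$$T_\pm(x)=\int_1^2T\big(\hat\eta(x)\pm tw(x)\big)\,dt,\qquad \Pi f=\operatorname{med}(T_-,f,T_+). \tag{2.5}$$

Confidence bands for $\eta$ are a familiar tool in classification, for example in active learning [11]. The average in (2.5) is needed because $T$ may jump, as it does for the hinge loss.

Let $\nu=(n-1)/s$ if $K$ is smooth, and $\nu=n/s$ otherwise. Put

$$\kappa=\frac{1-\beta}{2\beta},\quad\theta=\frac s\alpha,\quad G=1+\theta\kappa,\quad \bar r=\min\{r,2\},\quad k_1=\nu+1-\sigma,\quad k_2=1+\sigma(1-\theta),$$

$$\Theta_0=\frac1{2-\tau+\bar r(\kappa+\tau/2)},\qquad \Theta_1=\max\Big\{\frac{1+\chi}{1+\chi+k_1},\ \frac{bk_1+k_2}{Gk_1+k_2}\Big\}.$$

The following theorem is our main result.

**Theorem 3** *Let $\phi$ be a classifying loss, and assume (1.3), (1.4), (2.1) and (2.2). In each case below take $\lambda=E^{1/\beta}$. Each bound holds with confidence $1-\delta$.*

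*(i) Suppose $\phi(t)\le C|t|^p$ for $|t|\ge1$, where $p\ge1$. Let $\omega=\frac1m\sum_{i\le m}i^{-b}$ and $E=\max\{m^{-\Theta_0},\omega^{1/(1+p\kappa)}\}$. Then*
$$\mathcal E(\pi f_{\mathbf z,\lambda})-\mathcal E(f_\rho^\phi)\le C\log(4/\delta)\,E.$$

*(ii) Let $E=m^{-\min\{\Theta_0,\,b/G\}}$. Then, with no growth condition on $\phi$,*
$$\mathcal E(\pi f^\pi_{\mathbf z,\lambda})-\mathcal E(f_\rho^\phi)\le C\log(4/\delta)\,E.$$

*(iii) Let $X\subset[0,1]^n$, let (2.3) hold, and let $E=m^{-\min\{\Theta_0,\,b,\,\Theta_1\}}$. Then for every $\varepsilon>0$,*
$$\mathcal E(\Pi f^\Pi_{\mathbf z,\lambda})-\mathcal E(f_\rho^\phi)\le C_\varepsilon\log(4/\delta)\,m^\varepsilon E.$$

With the best choice of $\lambda$, Theorem 3 of [18] has exponent

$$\min\Big\{\frac1{2-\tau+r(\kappa+3/2)},\ \frac{\min\{b,1\}}{1+\zeta/(2\beta)}\Big\},\qquad\text{where }\zeta\ge\max\{1,p(1-\beta)\}.$$

Part (i) concerns the same algorithm. It always improves the first entry, and it improves the second when $p(1-\beta)<1$. Part (ii) strictly improves both entries for all parameter values. Part (iii) is strictly better again whenever $b/G<\Theta_0$.

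The exponent $\Theta_0$ is the one known for i.i.d. samples [15, Chapter 7], and we do not claim that it is optimal for a fixed $r$. The new exponents are those involving the drift. The next result shows that they are sharp.

**Theorem 4** *Let $X=[0,1]^n$, let $K$ be smooth and strictly positive definite, and take $\alpha=1$. Consider the models satisfying (1.3) and (1.4) in one of two cases:*

*(a) $\phi=\phi_h$, (1.5) holds, $\sigma=0$ and $\tau=\chi/(1+\chi)$;*

*(b) $T$ is Hölder of order $\sigma\in(0,1]$, $T(a)\ge ca^\sigma$ on $[0,1]$, $\chi=\sigma$ and $\tau=2\sigma/(1+\sigma)$.*

*These models satisfy (2.2) and (2.3). If the constants defining the class are large enough, then for all large $m$ and every estimator $\hat f$ there is a model with*
$$\mathbb E\,\mathcal E(\hat f)-\mathcal E(f_\rho^\phi)\ge c\,m^{-\min\{1/(2-\tau),\,b,\,\Theta_1\}}.$$

Since $\Theta_0\to1/(2-\tau)$ as $r\to0$, this matches Theorem 3(iii). Since $\Theta_1\to b/G$ as $n\to\infty$, it also shows that for $\alpha=1$ the exponent $b/G$ in (ii) is the best one valid in all dimensions. The drift exponent in (i) is sharp for (1.2) as well, so no analysis of that scheme can give (iii).

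**Proposition 1** *Let $0<b<1$ and $\phi(-t)\ge ct^p$ for $t\ge1$. There is a $C^\infty$ kernel on a square, and for each large $m$ a model satisfying (1.3) and (1.4) with fixed constants, such that with probability tending to one*
$$\inf_{\lambda>0}\mathcal E(\pi f_{\mathbf z,\lambda})-\mathcal E(f_\rho^\phi)\ge c\,m^{-b/(1+p\kappa)}.$$

## 3 Error analysis

### 3.1 Error decomposition

Put $\Psi(u,t)=Q(u,t)-Q(u,T(u))$, so that $\mathcal E(f)-\mathcal E(f_\rho^\phi)=\int\Psi(\eta,f)\,d\rho_X$. Let $M$ be the Lipschitz constant of $\phi$ on $[-1,1]$.

**Lemma 1** *The link is nondecreasing, and the following hold for $u,u',t\in[-1,1]$.*

*(a) $|\Psi(u,t)-\Psi(u',t)|\le2M|u-u'|$.*

*(b) For $W\ge0$, $\Psi(u,\cdot)$ is $MW$-Lipschitz on $[T(u-W),T(u+W)]$.*

*(c) If $T$ is Hölder of order $\sigma>0$, then $\Psi(u,t)\ge c|t-T(u)|^{1+1/\sigma}$.*

*Proof* Let $\phi_o(t)=(\phi(-t)-\phi(t))/2$. Then $\phi_o(0)=0$, the slopes of $\phi_o$ on $[-1,1]$ lie in $[|\phi'(0)|/2,M]$, and

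$$Q(u,t)=Q(u',t)+(u'-u)\phi_o(t). \tag{3.1}$$

This gives (a). Adding the inequalities that express the minimality of $T(u)$ and $T(u')$ gives $(u'-u)(\phi_o(T(u'))-\phi_o(T(u)))\ge0$. So $T$ is nondecreasing.

For (b), take $u'=\min\{u+W,1\}$. The convex function $Q(u',\cdot)$ is nonincreasing to the left of $T(u')$. By (3.1), the slopes of $Q(u,\cdot)$ on $[-1,T(u')]$ are at most $MW$. The lower bound is symmetric.

For (c), we may suppose $d=t-T(u)>0$. Take $u'=u+cd^{1/\sigma}$, with $c$ so small that $T(u')\le t-d/2$. Then $u'<1$, and by (3.1)
$$\Psi(u,t)\ge Q(u,t)-Q(u,T(u'))\ge(u'-u)\big(\phi_o(t)-\phi_o(T(u'))\big)\ge cd^{1+1/\sigma}.\qquad\square$$

Let $P$ be $\pi$ or $\Pi$, let $I\subset\{1,\dots,m\}$, and let $\mu_I$ be the average of $\rho_X^{(i)}$ over $i\in I$. We write $\mu_1,\mu_2$ when $I=I_1,I_2$. Define

$$g_f(x,y)=\phi(yPf(x))-\phi(yf_\rho^\phi(x)),\qquad F_f=\Psi(\eta,Pf),$$

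$$\mathcal J(f)=\int F_f\,d\mu_I+\lambda\|f\|_K^2,\qquad \mathcal J_{\mathbf z}(f)=\frac1{|I|}\sum_{i\in I}g_f(z_i)+\lambda\|f\|_K^2.$$

Following [18], we separate the *sample error* $\mathcal J-\mathcal J_{\mathbf z}$ from the *drift error* $\Delta(f)=|\int F_f\,d(\rho_X-\mu_I)|$. We let the penalty absorb the part of the drift error that grows with $\|f\|_K$. A related link between transport and regularization appears in [12].

**Lemma 2** *Let $0<E\le1$, $\lambda=E^{1/\beta}$, $H\ge1$ and $Pf_\rho^\phi=f_\rho^\phi$. Suppose that, for $f\in\{\hat f,f_\lambda\}$,*

$$|\mathcal J(f)-\mathcal J_{\mathbf z}(f)|\le\tfrac12\mathcal J(f)+HE, \tag{3.2}$$

$$\Delta(f)\le HE+CE^G\|f\|_K^\theta. \tag{3.3}$$

*If $\mathcal J_{\mathbf z}(\hat f)\le\mathcal J_{\mathbf z}(f_\lambda)+HE$, then $\mathcal E(P\hat f)-\mathcal E(f_\rho^\phi)\le CHE$.*

*Proof* Two applications of (3.2) give $\mathcal J(\hat f)\le3\mathcal J(f_\lambda)+6HE$. With $u=E^\kappa\|f\|_K$ we have $E^G\|f\|_K^\theta=Eu^\theta$ and $\lambda\|f\|_K^2=Eu^2$. Young's inequality turns (3.3) into $\Delta(f)\le\lambda\|f\|_K^2+CHE$. Hence
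$$\int F_{\hat f}\,d\rho_X\le\mathcal J(\hat f)+CHE.$$
The value $Pf_\lambda(x)$ lies between $f_\lambda(x)$ and $f_\rho^\phi(x)$, so $F_{f_\lambda}\le\Psi(\eta,f_\lambda)$ by convexity. Therefore $\mathcal J(f_\lambda)\le2\mathcal D(\lambda)+CHE\le CHE$. □

### 3.2 Estimating drift errors

Let $\omega_I$ be the average of $i^{-b}$ over $I$. After subtracting a constant, a function with $|g|_{C^s}\le1$ has $\|g\|_{C^s}\le1+(\operatorname{diam}X)^s$. So (1.3) and Kantorovich–Rubinstein duality for the metric $|x-x'|^s$ give a coupling $\gamma$ of $\mu_I$ and $\rho_X$ with $\int|x-x'|^s\,d\gamma\le C\omega_I$. In the same way, for $\mu'\in\{\rho_X,\mu_2\}$ there is a coupling with

$$x\sim\mu_1,\qquad x'\sim\mu',\qquad\int|x-x'|^s\,d\gamma\le Cm^{-b}. \tag{3.4}$$

For $P=\pi$ we have $|\pi f(x)-\pi f(x')|\le\min\{2,C\|f\|_K|x-x'|^\alpha\}\le C\|f\|_K^\theta|x-x'|^s$. Together with Lemma 1(a), this gives

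$$\Delta(f)\le C\omega_I(1+\|f\|_K^\theta). \tag{3.5}$$

For $P=\Pi$, the drift is costly only where the band is wide and $f$ is steep. The next two lemmas show that such points have little mass.

**Lemma 3** *On an event $\mathcal A$ that depends only on $\{z_i\}_{i\in I_1}$ and has probability at least $1-\delta/2$, we have $|\hat\eta-\eta|\le w\le1$ on $X$. Moreover, on $\mathcal A$, for every $0<a\le1$ and every ball $B$ of radius $a^{1/s}$,*

$$\mu_1(B\cap\{w>a\})\le\frac{C\Lambda}{ma^2}. \tag{3.6}$$

*Proof* Fix a cell $A$ and condition on the inputs. By Hoeffding's inequality, $\bar y_A$ is within $\sqrt{2\Lambda/N_A}$ of the mean of the corresponding $\eta(x_i)$, except with probability $2e^{-\Lambda}$. If $|I_1|\mu_1(A)\ge8\Lambda$, Chernoff's inequality gives $N_A\ge|I_1|\mu_1(A)/2$, except with probability $e^{-\Lambda}$. Let $\mathcal A$ be the event that no exception occurs. Its complement has probability at most $3N_0e^{-\Lambda}=\delta/2$.

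On $\mathcal A$, (1.3) gives $|\bar y_A-\eta|\le r_A$, and so $\eta_-\le\eta\le\eta_+$. Bound (3.6) is trivial for $a<1/m$. Otherwise take the least $j$ with $(L+1)2^{-j}\le a$. On a cell $A$ of level $j$ with $|I_1|\mu_1(A)\ge8\Lambda4^j$ we have $w\le r_A\le a$. Every other cell of level $j$ has mass at most $C\Lambda/(ma^2)$, and $B$ meets at most $C$ cells of that level. □

On $\mathcal A$, definition (2.5) gives

$$T(\eta-3w)\le T_-\le f_\rho^\phi\le T_+\le T(\eta+3w). \tag{3.7}$$

The next lemma is the source of the dimension $n-1$. It is akin to Wongkew's bound for tubes around algebraic sets [17], but it allows a rough level $\psi$.

**Lemma 4** *Let $K$ be smooth, $\xi>0$, $0<h\le1$, $A>0$ and $C_0=1+8\sqrt n$. Let $\psi$ be continuous on $[0,1]^n$ with $|\psi(x)-\psi(x')|\le A\max\{1,|x-x'|/h\}$. For $f\in\mathcal H_K$, the set*
$$S=\{x\in[0,1]^n:\ |f(x)-\psi(x)|\le A,\ |\nabla f(x)|\ge C_0A/h\}$$
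*can be covered by $C_\xi(2+\|f\|_K/A)^\xi h^{1-n}$ balls of radius $h$.*

*Proof* By scaling, take $A=1$. Put $R=2+\|f\|_K$ and fix an integer $l\ge2/\xi$. Divide the cube into congruent cubes $U$ of side $\varrho\asymp R^{-1/l}$, so small that on each $U$ a Taylor polynomial $\tilde f$ of degree $l$ satisfies $|f-\tilde f|\le1$ and $|\nabla f-\nabla\tilde f|\le1$. If $h\ge\varrho$, then $Ch^{-n}\le C\varrho^{-1}h^{1-n}$ balls cover the whole cube. So let $h<\varrho$, and divide $U$ into congruent cubes $V$ with diameter in $[h/2,h]$.

Suppose $V$ meets $S$. Then $g_V=\max_i\sup_V|\partial_i\tilde f|$ lies in $[8/h,CR]$. Choose a power of two $g$ with $2g\le g_V<4g$. Then $g>2/h$, and $|\tilde f-\psi|\le C_1gh$ on $V$. By Markov's inequality for polynomials, $|\nabla\partial_i\tilde f|\le Cg_V/h$ on $V$. Hence, for some $i$, a part of $V$ of volume at least $ch^n$ lies in
$$W_{i,g}=\{x\in U:\ |\partial_i\tilde f|\ge g,\ |\tilde f-\psi|\le C_1gh\}.$$

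On a line in direction $i$, the set $\{|\partial_i\tilde f|\ge g\}$ consists of at most $2l$ intervals, and $\partial_i\tilde f$ has constant sign on each. Two points of $W_{i,g}$ in one interval, at distance $t\ge h$, satisfy
$$gt\le2C_1gh+t/h\le2C_1gh+gt/2.$$
Thus $t\le4C_1h$, and Fubini's theorem gives $\operatorname{vol}W_{i,g}\le Ch\varrho^{n-1}$.

There are $O(\log R)$ pairs $(i,g)$ and $\varrho^{-n}$ cubes $U$. So at most $C\varrho^{-1}h^{1-n}\log R\le CR^\xi h^{1-n}$ cubes $V$ meet $S$. □

In the next two lemmas, $\varepsilon>0$ and $c_1>0$ are fixed, constants may depend on them, and $H_\varepsilon=m^\varepsilon\log(4/\delta)$. Note that $\Lambda\le C\log m\,\log(4/\delta)$.

**Lemma 5** *Let $P=\Pi$ and $I=I_2$. On $\mathcal A$, for all $\|f\|_K\le m^{c_1}$ and $1/m\le a\le1$,*
$$\Delta(f)\le C\Big(m^{-b}+\min\big\{a^{1+\chi},\ m^{-b}a^{k_2}\|f\|_K^\theta\big\}+\frac{H_\varepsilon}{ma^{k_1}}\Big).$$

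*Proof* Fix $x,x'$, and write $w=w(x)$ and $d=L|x-x'|^s$. We first show that

$$|F_f(x)-F_f(x')|\le C(d+\Upsilon),\qquad \Upsilon=w\min\{\Omega(\eta(x),7w),\ |\pi f(x)-\pi f(x')|\}. \tag{3.8}$$

Put $W=3w+4d$. By (3.7), both $\Pi f(x)$ and $\Pi f(x')$ lie in $[T(\eta(x)-W),T(\eta(x)+W)]$. Lemma 1 gives
$$|F_f(x)-F_f(x')|\le2Md+MW|\Pi f(x)-\Pi f(x')|.$$
This proves (3.8) when $w\le d$. When $w>d$, we have $W\le7w$ and $|\Pi f(x)-\Pi f(x')|\le\Omega(\eta(x),7w)$. The arguments of $T$ in (2.5) at $x$ and $x'$ differ by at most $3d$, so
$$|T_\pm(x)-T_\pm(x')|\le\frac1w\int_{\mathbb R}\big(T(u+3d)-T(u-3d)\big)\,du=\frac{12d}w.$$
Since $\Pi f=\operatorname{med}(T_-,\pi f,T_+)$, we also have $|\Pi f(x)-\Pi f(x')|\le|\pi f(x)-\pi f(x')|+12d/w$. This proves (3.8).

It remains to integrate $\Upsilon$ against each of the two couplings (3.4).

On $\{w\le a\}$ we have $\Upsilon\le a\,\Omega(\eta(x),7a)$, and also
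$$\Upsilon\le Ca\min\{a^\sigma,\|f\|_K|x-x'|^\alpha\}\le Ca^{k_2}\|f\|_K^\theta|x-x'|^s.$$
By (2.3) and (3.4), this region contributes the middle term.

Split $\{w>a\}$ into $O(\log m)$ layers $\{a'<w\le2a'\}$ with $a\le a'<1$, and put $h=(a')^{1/s}$. If $K$ is smooth, let $S$ be the set of Lemma 4 with $\psi=0$ and $A=1$. Otherwise let $S=[0,1]^n$. In both cases $S$ is covered by $Cm^{\varepsilon/2}(a')^{-\nu}$ balls of radius $h$.

If $\operatorname{dist}(x,S)>h$, then $\pi f$ is $C_0/h$-Lipschitz on each segment of length at most $h$ starting at $x$. Hence
$$|\pi f(x)-\pi f(x')|\le C_0\min\{1,|x-x'|/h\}\le C_0|x-x'|^s/a',$$
and $\Upsilon\le2C_0|x-x'|^s$. Over all layers together, these points contribute at most $Cm^{-b}$.

By (3.6), the other points of the layer have $\mu_1$-mass at most $Cm^{\varepsilon/2-1}\Lambda(a')^{-\nu-2}$. There $\Upsilon\le C(a')^{1+\sigma}$, so they contribute at most $Cm^{\varepsilon/2-1}\Lambda a^{-k_1}$. Summing over the layers finishes the proof. □

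Theorem 2 needs a drift estimate for errors of one given size. Let $\ell_a(t)=\min\{a,(|t|-a)_+\}$.

**Lemma 6** *In the setting of Theorem 2, on $\mathcal A$, for all $\|f\|_K\le m^{c_1}$ and $1/m\le a\le1$,*
$$\Big|\int\ell_a(\Pi f-\eta)\,d(\rho_X-\mu_2)\Big|\le C\Big(m^{-b}+\min\Big\{m^{-b}a^{1-s}\|f\|_K^s,\ \frac{H_\varepsilon}{ma^{1+\nu}}\Big\}\Big).$$

*Proof* Put $F=\ell_a(\Pi f-\eta)$ and $u=\operatorname{med}(-2a,f-\eta,2a)$. Here $T$ is $1$-Lipschitz, so $|T_\pm-\eta|_{C^s}\le4L$. Since $T_-\le\eta\le T_+$, we have $F=\ell_a(\operatorname{med}(T_--\eta,u,T_+-\eta))$. Therefore

$$|F(x)-F(x')|\le4L|x-x'|^s+|u(x)-u(x')|. \tag{3.9}$$

The right side is at most $5L|x-x'|^s+\min\{4a,C\|f\|_K|x-x'|\}$, hence at most $C(1+a^{1-s}\|f\|_K^s)|x-x'|^s$. With (3.4), this gives the first bound.

For the second, let $h=a^{1/s}$, and let $S$ be the set of Lemma 4 with $\psi=\eta$ and $A=2La$. We have $|F(x)-F(x')|\le C|x-x'|^s$ in each of the following cases.

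1. If $|x-x'|^s\ge a/(6L)$, this follows from $0\le F\le a$.
2. If $|x-x'|^s<a/(6L)$ and $w(x)\le a/6$, then $w\le a/3$ at both points. By (3.7), $F$ vanishes at both.
3. Suppose $|x-x'|\le h$ and $\operatorname{dist}(x,S)>h$. If $u(x)\neq u(x')$, there is a subsegment of $[x,x']$ along which $f-\eta$ passes from $u(x)$ to $u(x')$ while staying in $[-2a,2a]$. On it $|\nabla f|\le Ca/h$. So $|u(x)-u(x')|\le Ca|x-x'|/h+L|x-x'|^s\le C|x-x'|^s$, and (3.9) applies.

In the remaining case, $w(x)>a/6$ and $\operatorname{dist}(x,S)\le h$. By Lemmas 3 and 4, such points have $\mu_1$-mass at most $CH_\varepsilon/(ma^{2+\nu})$. Since $0\le F\le a$, the second bound follows. □

### 3.3 Estimating the sample error

We follow the localization argument of [15, Chapter 7]. Symmetrization, the contraction principle and Dudley's entropy bound [8] do not require identical laws. Neither does the inequality of Klein and Rio [6], which we use in the following form.

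Let $Z$ be the supremum, over a separable class of functions $g$ bounded by $2M$, of the absolute deviation of $\frac1N\sum_ig(z_i)$ from its mean. Suppose $\frac1N\sum_i\mathbb Eg(z_i)^2\le v$ throughout the class. Then, for $u\ge1$, with probability at least $1-e^{-u}$,

$$Z\le C\big(\mathbb EZ+\sqrt{vu/N}+u/N\big). \tag{3.10}$$

**Lemma 7** *Let $P$ be independent of $\{z_i\}_{i\in I}$, where $N=|I|\ge m/4$. Let $m^{-\Theta_0}\le E\le1$ and $\lambda=E^{1/\beta}$. With confidence $1-\delta/2$, (3.2) holds for all $f\in\mathcal H_K$ with $H=C\log(4/\delta)$.*

*Proof* Condition on $P$. For $t=AE$ with $A\ge1$, consider the class $\{g_f:\mathcal J(f)\le t\}$. Let $Z_t$ be its supremum deviation and $U$ its expected Rademacher average. Its members have $\|f\|_K\le R:=A^{1/2}E^{-\kappa}$. By (2.2) and Jensen's inequality we may take $v=Ct^\tau$. The definition of $\Theta_0$ gives

$$R^{\bar r}/N\le4A^{\bar r/2}E^{2-\tau+\bar r\tau/2},\qquad 1/N\le4E^{2-\tau}. \tag{3.11}$$

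We claim that $U\le CA^{1/2}E$. If $r\ge2$, contraction gives $U\le CR/\sqrt N$, and (3.11) applies.

Let $r<2$. The class has uniform entropy at most $C(R/u)^r$ at radius $u$. Symmetrization and contraction give $\mathbb E\sup\frac1N\sum_ig_f(z_i)^2\le v+CU$. Dudley's bound and Jensen's inequality then yield $U\le C(R^r/N)^{1/2}(v+U)^{(2-r)/4}$. Hence
$$U\le C(R^r/N)^{1/2}v^{(2-r)/4}+C(R^r/N)^{2/(2+r)}.$$
The claim follows from (3.11) and $2-\tau+r\tau/2\ge1+r/2$.

Since $\mathbb EZ_t\le2U$ and $v/N\le CtE$, (3.10) gives
$$Z_t\le C(\sqrt{tEu}+Eu)\le t/8+C_2Eu$$
with probability at least $1-e^{-u}$, where $C_2\ge1$. For $j\ge0$ take $t_j=2^j\cdot8C_2E\log(4/\delta)$ and $u_j=\log(2^{j+2}/\delta)\le2^j\log(4/\delta)$. With confidence $1-\delta/2$ we have $Z_{t_j}\le t_j/4$ for all $j$. Given $f$, the least $j$ with $\mathcal J(f)\le t_j$ has $t_j\le2\mathcal J(f)+t_0$. This gives (3.2). □

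## 4 Deriving the learning rates

### 4.1 Upper bounds

*Proof of Theorem 3* Lemma 7 provides (3.2). We check the other hypotheses of Lemma 2.

(i) Take $P=\pi$ and $I=\{1,\dots,m\}$. Since $\omega\le E^{1+p\kappa}\le E^G$, (3.5) gives (3.3). Projection does not increase the loss, so
$$\mathcal J_{\mathbf z}(f_{\mathbf z,\lambda})\le\mathcal J_{\mathbf z}(f_\lambda)+\frac1m\sum_{i=1}^m\xi(z_i),\qquad \xi=\phi(yf_\lambda(x))-\phi(y\pi f_\lambda(x))\ge0.$$

By (1.4) and (2.1), $\|f_\lambda\|_{C^s}\le R:=CE^{-\kappa}$, with $R\ge1$. The growth condition and convexity show that $\phi$ is $CR^{p-1}$-Lipschitz on $[-R,R]$. Thus $\xi\le CR^p$, and the function $x\mapsto\int\xi\,d\rho_x$ has $C^s$ norm at most $CR^p$. Its $\rho_X$-integral is at most $\mathcal D(\lambda)$. By (1.3) and Bernstein's inequality, with confidence $1-\delta/2$,
$$\frac1m\sum_i\xi(z_i)\le C\Big(\mathcal D(\lambda)+\omega R^p+\frac{R^p}m\log\frac4\delta\Big)\le CE\log\frac4\delta.$$
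The last step uses $1/m\le\omega\le E^{1+p\kappa}$. Now Lemma 2 applies.

(ii) Take $P=\pi$ and $I=I_2$. The estimator minimizes $\mathcal J_{\mathbf z}$, and (3.5) gives (3.3) because $\omega_{I_2}\le Cm^{-b}\le CE^G$.

(iii) Take $P=\Pi$ and $I=I_2$, and work on $\mathcal A$, where $\Pi f_\rho^\phi=f_\rho^\phi$. The estimator minimizes $\mathcal J_{\mathbf z}$. Comparison with $f=0$ shows that it and $f_\lambda$ have norm at most $C\lambda^{-1/2}$, so Lemma 5 applies to both.

Write $E=m^{-\Theta}$. Take $a=\max\{1/m,(mE)^{-1/k_1}\}$, or $a=1/m$ if $k_1=0$. Then $1/(ma^{k_1})\le E$ and $m^{-b}\le E$. If $a=1/m$, then $a^{1+\chi}\le E$. If $a=(mE)^{-1/k_1}$, then

$$a^{1+\chi}\le E\iff\Theta\le\frac{1+\chi}{1+\chi+k_1},\qquad m^{-b}a^{k_2}\le E^G\iff\Theta\le\frac{bk_1+k_2}{Gk_1+k_2}. \tag{4.1}$$

One of these holds, because $\Theta\le\Theta_1$. So (3.3) holds with $H=CH_\varepsilon$, and Lemma 2 finishes the proof. □

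### 4.2 Lower bounds

We use Assouad's method, together with the fact that the two error probabilities of any test sum to at least $\frac12e^{-\mathrm{KL}}$, where KL is the Kullback–Leibler divergence of the two laws [16, Chapter 2].

**Lemma 8** *In the setting of Theorem 4, let $0<a\le1$ and $0<q\le a^{\chi-\sigma}$ depend on $m$, and put $R=(qa^{1+\sigma})^{-\kappa}$. Assume one of the following:*

*(A) $a=1$ and $q=m^{-b}$;*

*(B) $a\to0$ and $mqa^2\le1$;*

*(C) $n\ge2$, $a\to0$, $mqa^{2+\nu}\le1$ and $q(a^\sigma/R)^s\le m^{-b}=o(qa)$.*

*Then, for large $m$, every estimator has a model under which its expected excess misclassification error is at least $cqa$ and its expected excess generalization error is at least $cqa^{1+\sigma}$.*

*Proof* Where $|\eta|=a$, a wrong sign costs $a$ in (1.1). It costs at least $\Psi(a,0)\ge ca^{1+\sigma}$ in $\mathcal E$, by Lemma 1(c) in case (b) and because $\Psi(a,0)=a$ in case (a). So it suffices to force a wrong sign on a subset of $\{|\eta|=a\}$ of expected $\rho_X$-measure $cq$.

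In all the models below, $\rho_X^{(i)}=\mu$ for $i\le m$ and $\rho_X^{(i)}=\rho_X$ for $i>m$. Prescribed values of $\eta$ are extended to $X$ with the same Hölder constant and truncated to $[-1,1]$. In case (a), each marginal puts mass at most $q\le a^\chi$ where $|\eta|=a$ and the rest where $\eta=1$, so (1.5) holds.

*Cases (A) and (B).* Fix points $o\ne o'$. Put $\eta(o)=1$, $\eta(o')=\pm a$ and $\rho_X=(1-q)\delta_o+q\delta_{o'}$. Interpolation at the two points gives $\mathcal D(\lambda)\le C\lambda$. Take $\mu=\delta_o$ in (A) and $\mu=\rho_X$ in (B). The divergence between the two laws of the sample is zero in (A) and at most $Cmqa^2$ in (B). So in one of the two models the sign at $o'$ is wrong with probability at least $c$.

*Case (C): the geometry.* Choose $v_1\in\mathcal H_K$ with no zero on some interior ball, and $v_2\in\mathcal H_K$ with $v_2/v_1$ nonconstant there. Both exist by strict positive definiteness. At a point where $\nabla(v_2/v_1)\ne0$, a suitable $v=v_2-c'v_1$ has a regular zero. Choose distinct points $o,o'$ on the resulting smooth piece of $\{v=0\}$.

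In case (a), take $v_0\in\mathcal H_K$ with $v_0(o)=1$ and $v_0(o')=0$. In case (b), take $v_0=0$. Near $o'$ use smooth coordinates whose first member is $v$, on a neighbourhood that stays away from $o$ and on which $|v_0|\le\frac12$.

Put $h=a^{1/s}$. The zero set in this neighbourhood contains $N\ge ca^{-\nu}$ points $o_1,\dots,o_N$ at mutual distance at least $3h$. Let $\Gamma_j:[-t_0,t_0]\to X$ be the coordinate curve with $\Gamma_j(0)=o_j$ and $v(\Gamma_j(t))=t$. The number $t_0$ and the bounds on $\Gamma_j'$ are independent of $j$ and $m$.

*The models.* Write $T_a=T(a)\asymp a^\sigma$. For $1\le R|u|\le9$ let $f^u=v_0+v/u$, so that $\|f^u\|_K\le CR$. The equation $f^u(\Gamma_j(t))=\pm T_a$ is equivalent to
$$u=U_j^\pm(t):=\frac{t}{\pm T_a-v_0(\Gamma_j(t))}.$$
If $t_0$ is small, then $\pm T_a(U_j^\pm)'\in[\frac12,3]$ in both cases. As $R\to\infty$, for large $m$ there is a unique solution $t_j^\pm(u)$, and $|t_j^\pm(u)|\le18T_a/R$.

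For $e\in\{\pm1\}^N$, let $\eta=e_ja$ on the ball of radius $h$ about $o_j$, and let $\eta(o)=v_0(o)$. These values have a bounded Hölder constant. Put
$$\mu=(1-q)\delta_o+\frac qN\sum_j\delta_{o_j},\qquad \rho_X=(1-q)\delta_o+\frac qN\sum_j\delta_{\Gamma_j(t_j^{e_j}(u))}.$$

Each atom moves by at most $Ca^\sigma/R$. By (C) this is $o(h)$, and (1.3) holds. Moreover $f^u=f_\rho^\phi$ on the support of $\rho_X$. The function $v_0$ has excess generalization error at most $Cqa^{1+\sigma}$, directly in case (a) and by Lemma 1(b) in case (b). Hence, for $\lambda\le1$,
$$\mathcal D(\lambda)\le C\min\{\lambda R^2,\ qa^{1+\sigma}+\lambda\}\le C\lambda+C(\lambda R^2)^\beta(qa^{1+\sigma})^{1-\beta}\le C\lambda^\beta.$$

*The testing argument.* Draw $e$ and $u$ independently and uniformly. The law of the sample does not depend on $u$. Changing one sign $e_j$ changes this law by a divergence of at most $Cmqa^2/N\le C$. So, at any fixed point, the sign of the estimator differs from $e_j$ with probability at least $c$.

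On $J=[2T_a/R,3T_a/R]$ we have $1\le R|U_j^\pm|\le9$. The density of $u$ is $R/16$. So for either sign, $t_j^\pm(u)$ has density at least $1/(32|J|)$ on $J$. The expected $\rho_X$-measure of the wrongly classified atoms is therefore at least
$$\frac q{32N}\sum_j\frac1{|J|}\int_J\operatorname{Prob}\{\operatorname{sgn}\hat f(\Gamma_j(t))\ne e_j\}\,dt\ge cq.$$
Some pair $(e,u)$ attains at least this average. □

*Proof of Theorem 4* Condition (2.3) is immediate. In case (b), (2.2) follows from Lemma 1(c) and Jensen's inequality. In case (a), $\Psi(u,t)=|u|\,|t-T(u)|$ for $|t|\le1$. So for every $t>0$ the function $g$ in (2.2) satisfies
$$\int g^2\,d\rho^{(i)}\le2\int|f-f_\rho^\phi|\,d\rho_X^{(i)}\le\frac2t\int g\,d\rho^{(i)}+Ct^\chi.$$
Optimizing over $t$ gives (2.2). In both cases $1/(2-\tau)=(1+\chi)/(2+\chi-\sigma)$.

Let $\Theta$ be the minimum in the theorem, and put $E=m^{-\Theta}$. If $\Theta=b$, use (A). If $\Theta=1/(2-\tau)$, use (B) with $q=a^{\chi-\sigma}$ and $mqa^2=1$.

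Otherwise $\Theta=\Theta_1<\min\{b,1/(2-\tau)\}$, which forces $n\ge2$. Take $a=(mE)^{-1/k_1}$ and $q=Ea^{-1-\sigma}$, so that $a\to0$ and $mqa^{2+\nu}=1$. The equivalences (4.1) also hold with all inequalities reversed. They give $q\le a^{\chi-\sigma}$ and $q(a^\sigma/R)^s=E^Ga^{-k_2}\le m^{-b}$. Finally $qa\ge E$ and $m^{-b}=o(E)$, so (C) applies. □

*Proof of Proposition 1* On $[-1,1]^2$, with points $x=(x^1,x^2)$, take $K(x,x')=x^1x'^1$ and $\eta(x)=x^2$. Put $E=m^{-b/(1+p\kappa)}$ and $R=E^{-\kappa}$, so that $m^{-b}R^p=E$. For a small constant $c_0$, let
$$\rho_X=(1-c_0E)\delta_{(0,0)}+c_0E\,\delta_{(1/R,1)}.$$
For $i\le m$, obtain $\rho_X^{(i)}$ by moving mass $m^{-b}$ from the origin to $(1,-1)$. For $i>m$, let $\rho_X^{(i)}=\rho_X$. Then (1.3) holds, and $\mathcal D(\lambda)\le\min\{\phi(0)E,\lambda R^2\}\le C\lambda^\beta$.

With probability tending to one, the frequencies of the two nonzero atoms are within a factor two of their masses. Write $f_{\mathbf z,\lambda}(x)=tx^1$. Comparison with $f=0$ in (1.2) gives
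$$\tfrac12m^{-b}\phi(-t)\le2\phi(0)(c_0E+m^{-b}).$$
If $t\ge R/2$, the left side is at least $cE$. This is impossible for small $c_0$ and large $m$. So $t<R/2$ for every $\lambda$, and the excess error is at least $c_0\phi(\frac12)E$. □

### 4.3 The two examples

*Proof of Theorem 1* Here $\alpha=1$, $\sigma=0$, $\tau=\chi/(1+\chi)$, $k_1=1+\nu$ and $k_2=1$. By (1.1) and the formula for $\Psi$, the excess misclassification error is at most the excess hinge error. Theorem 3(iii) with $r$ small gives the upper bound. The choices of $a$ and $q$ in the proof of Theorem 4 give the lower bound through Lemma 8, since $qa=qa^{1+\sigma}$. □

*Proof of Theorem 2* Put $\Theta=\Theta_{ls}$, $E=m^{-\Theta}$ and $a_*=(mE)^{-1/(1+\nu)}$. Using $G-k=s/\beta$ and $G(1+\nu)+k>0$, we find

$$\begin{aligned}a_*\le E&\iff\Theta\le\frac1{2+\nu},\\ m^{-b}E^k\le E^G&\iff\Theta\le\frac{b\beta}s,\\ m^{-b}a_*^k\le E^G&\iff\Theta\le\frac{b(1+\nu)+k}{G(1+\nu)+k}.\end{aligned} \tag{4.2}$$

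The same equivalences hold with all inequalities reversed.

*Lower bound.* If $\Theta=b$, use (A). If $\Theta=\frac12$, use (B) with $q=1$ and $a=m^{-1/2}$. Otherwise $n\ge2$, and (4.2) gives $E\le a_*$ and some $a\in\{E,a_*\}$ with $E^Ga^{-k}\le m^{-b}$. Put $q=E/a\le1$. Then $mqa^{2+\nu}\le1$ and $q(a/R)^s=E^Ga^{-k}\le m^{-b}=o(qa)$. So (C) gives the lower bound $cE$.

*The estimator.* We use one function for each size of error. The functions are combined in the spirit of Lepski's method [9] and selected by a minimum distance criterion in the spirit of Yatracos [19].

Let $J=\lfloor\log_2(1/E)\rfloor$, and for $0\le j\le J$ put $a_j=2^{-j}$ and $R_j=\sqrt{C_\beta}(Ea_j)^{-\kappa}$. For $\mathbf f=(f_j)\in\prod_jB_{R_j}$ define
$$g_J=\Pi f_J,\qquad g_j=\operatorname{med}(\Pi f_j-2a_j,\ g_{j+1},\ \Pi f_j+2a_j),\qquad g_{\mathbf f}=g_0.$$
All these functions take values in $[-1,1]$. With $\hat{\mathbb E}$ denoting the average over $I_2$, put
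$$\hat\Phi(\mathbf f)=\sup_{\mathbf f'}\hat{\mathbb E}\big[(y-g_{\mathbf f})\,\pi\big(m(g_{\mathbf f'}-g_{\mathbf f})\big)\big]+\sum_j\hat{\mathbb E}\,\ell_{a_j}(\Pi f_j-g_{\mathbf f}).$$
Let $\hat{\mathbf f}$ minimize $\hat\Phi$ to within $1/m$. The classifier is the sign of $\hat g=g_{\hat{\mathbf f}}$.

*Three estimates.* We work on $\mathcal A$. Powers of $J$ are absorbed into $H_\varepsilon$ by starting from a smaller $\varepsilon$. Put $\Sigma_{\mathbf f}=\sum_j\ell_{a_j}(\Pi f_j-\eta)$.

First, suppose that at some point $|\Pi f_i-\eta|\le2a_i$ for all $i\le j$. This always holds for $j=0$. Then $|g_j-\eta|\le4a_j$. The remaining medians are projections onto intervals containing $\eta$, so $|g_{\mathbf f}-\eta|\le4a_j$. Take the largest such $j$. Either $j=J$, or $\ell_{a_{j+1}}(\Pi f_{j+1}-\eta)=a_j/2$. Hence

$$|g_{\mathbf f}-\eta|\le8E+8\Sigma_{\mathbf f}. \tag{4.3}$$

Second, we apply Lemma 6 at each scale. If $a_j\ge a_*$, then $1/(ma_j^{1+\nu})\le E$. If $E\le a_j<a_*$, then $\Theta>1/(2+\nu)$, so the last two conditions in (4.2) hold. By monotonicity of $a\mapsto a^k$,
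$$m^{-b}a_j^{1-s}R_j^s=Cm^{-b}a_j^kE^{1-G}\le CE.$$
Since also $m^{-b}\le E$, every $\mathbf f$ satisfies

$$\Big|\int\Sigma_{\mathbf f}\,d(\rho_X-\mu_2)\Big|\le CH_\varepsilon E. \tag{4.4}$$

Third, let $\Phi$ be obtained from $\hat\Phi$ by replacing each average by its expectation given the points in $I_1$. Both terms of $\Phi$ are nonnegative. The integrands are bounded by $2$ and are $Cm$-Lipschitz in $(\mathbf f,\mathbf f')$ for the uniform norm. Cover each $B_{R_j}$ at radius $m^{-2}$, using (2.1) with $r$ small. Hoeffding's inequality and a union bound give, with confidence $1-\delta/2$,

$$\sup_{\mathbf f}|\hat\Phi(\mathbf f)-\Phi(\mathbf f)|\le CH_\varepsilon m^{-1/2}\le CH_\varepsilon E. \tag{4.5}$$

*Conclusion.* Let $f_j^*=f_\lambda$ with $\lambda=(Ea_j)^{1/\beta}$, and put $g^*=g_{\mathbf f^*}$. By (1.4), $f_j^*\in B_{R_j}$ and $\int(\Pi f_j^*-\eta)^2d\rho_X\le C_\beta Ea_j$. As $\ell_a(t)\le t^2/a$, we get $\int\Sigma_{\mathbf f^*}\,d\rho_X\le C(J+1)E$.

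By (4.4) and (4.3), both $\int\Sigma_{\mathbf f^*}\,d\mu_2$ and $\|g^*-\eta\|_{L^1(\mu_2)}$ are at most $CH_\varepsilon E$. Since $\ell_a$ is $1$-Lipschitz, $\Phi(\mathbf f^*)\le CH_\varepsilon E$. By (4.5), $\Phi(\hat{\mathbf f})\le CH_\varepsilon E$.

Now take $\mathbf f'=\mathbf f^*$ in $\Phi(\hat{\mathbf f})$ and use $|t|\le t\,\pi(mt)+1/m$. This gives
$$\|g^*-\hat g\|_{L^1(\mu_2)}\le\frac1m+\|g^*-\eta\|_{L^1(\mu_2)}+\Phi(\hat{\mathbf f})\le CH_\varepsilon E.$$
It follows that
$$\int\Sigma_{\hat{\mathbf f}}\,d\mu_2\le\Phi(\hat{\mathbf f})+(J+1)\|\hat g-\eta\|_{L^1(\mu_2)}\le CH_\varepsilon E.$$
A last application of (4.4) and (4.3) yields $\|\hat g-\eta\|_{L^1(\rho_X)}\le CH_\varepsilon E$. By (1.1), this bounds $\mathcal R(\operatorname{sgn}\hat g)-\mathcal R(f_c)$. □
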